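# What the worst slab knows: conditional coverage at points, along lines, and in convex subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a perfect worst-slab coverage score implies about the conditional coverage of a confidence set. The score inspects only slabs holding at least a fraction $\delta$ of the population, so the Cramér–Wold theorem does not apply, and a perfect set can have nearly zero coverage on a sizable region. Such failures are nonetheless tightly constrained. At points of Tukey depth above $\delta$, their sign is fixed by the feature dimension $d$ modulo four: a perfect set that is not conditionally valid has nominal coverage there if $d$ is odd, overcovers if $d\equiv0$, and undercovers if $d\equiv2$. Along almost every line through such a point, conditional coverage either is nominal or crosses the nominal level at least $d-1$ times. The certificate therefore strengthens as the dimension grows. The mass-weighted coverage error over all convex subgroups is $O(1/\sqrt d)$ for Gaussian features and $O(1/\log d)$ for log-concave features, and neither rate can be improved.

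## 1 Introduction

A diagnostic justifies trust in a predictor only if we know what passing it means. Conformal methods take features $X\in\mathbb R^d$ and return a set $\widehat C(X)$ that contains the target $Y$ with probability $1-\alpha$. We would like this to hold conditionally on $X$, which no useful distribution-free method can promise [2, 19], so conditional coverage has to be checked.

Cauchois, Gupta and Duchi [6] introduced a check that is now in common use. For a unit vector $v$ and a threshold $\delta$, the population form of their *worst-slab coverage* is

$$
\mathrm{WSC}(v)=\inf_{a<b}\Big\{P\big(Y\in\widehat C(X)\mid a\le v^TX\le b\big)\ :\ P(a\le v^TX\le b)\ge\delta\Big\}.
$$

They take $\delta=0.2$ and draw $v$ uniformly from the sphere. The score cannot exceed the marginal coverage $1-\alpha$. We call $\widehat C$ *perfect* if $\mathrm{WSC}(v)=1-\alpha$ for almost every $v$, and we ask: **what conditional coverage must a perfect set have?**

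If $\delta=0$, the Cramér–Wold theorem gives exact conditional coverage. A positive $\delta$ is needed to estimate the score, and it changes the problem. We then learn an equality for halfspaces that cut through the middle of the data, and only an inequality for the others.

**Points, lines and subgroups.** Section 2 treats individual points. On the region of Tukey depth above $\delta$, perfection guarantees conditional coverage at least $1-\alpha$ if and only if $d\not\equiv2\pmod 4$. Outside that region, it may guarantee nothing pointwise.

In high dimension the deep region can have negligible mass, which suggests that the score becomes uninformative. Section 3 shows the opposite. Every hidden failure must oscillate at a rate that grows with $d$, and this yields sharp coverage guarantees for all convex subgroups, wherever they lie. Section 4 considers scores that are nearly perfect.

**Related work and background.** Romano et al. [18] use worst-slab coverage with sample splitting. Braun et al. [5] document its finite-sample weaknesses, and they and Zhou et al. [20] propose other diagnostics. We know of no work on what the population score identifies. Quantitative Cramér–Wold theorems, such as that of Bobkov and Götze [3], compare entire projected distributions. Boman and Lindskog [4] study halfspaces that avoid a point, which is complementary to our setting.

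The closest mathematics is the interior problem of tomography. Radon inversion is local in odd dimensions, while in even dimensions the interior problem has nonzero null functions [17]. Uniqueness returns if the function is known on a subregion [7]. The odd case of Theorem 1 is this classical locality. The even case combines the inversion formula with the inequalities that slabs supply, and its alternating sign is the one familiar from higher-order fractional Laplacians [1]. The identities in Theorem 2 are a null-space form of known relations between the Radon and weighted divergent-beam transforms [13, 14]; we give a short proof that needs no smoothness.

To our knowledge, the sign law, the oscillation consequences, and the sharp rates in Theorems 3 and 4 are new. The logarithm in Theorem 4 reflects the known rate of polynomial approximation under the weight $e^{-|x|}$ [10].

**Notation.** Throughout, $d\ge2$, $0<\delta<1/2$, and $X$ has a bounded density $p$. We condition on the data used to build $\widehat C$, write $1-\alpha\in(0,1)$ for its marginal coverage, and set $\bar\alpha=\min\{\alpha,1-\alpha\}$. Define

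$$
f(x)=P(Y\in\widehat C(X)\mid X=x)-(1-\alpha),\qquad \nu(A)=\mathbb E[f(X)1\{X\in A\}].
$$

The set is *conditionally valid* if $f(X)=0$ almost surely. Every mean-zero $f$ with values in $[-(1-\alpha),\alpha]$ arises in this way: take $\widehat C\equiv\{1\}$ and $P(Y=1\mid X)=1-\alpha+f(X)$.

Let $\sigma$ be the uniform distribution on $\mathbb S^{d-1}$. The *deficit* is $\Delta(v)=1-\alpha-\mathrm{WSC}(v)\ge0$, and $\bar\Delta=\int\Delta\,d\sigma$, so perfection means $\bar\Delta=0$. We write $R=\|X\|$, $\Theta=X/R$ and $W=R^{-2}$. The standard normal distribution function is $\Phi$, and $c,C$ are positive numerical constants that may change between appearances.

## 2 Coverage at individual points

We first reduce slabs to halfspaces. Define the continuous functions

$$
M(v,t)=P(v^TX>t),\qquad G(v,t)=\nu(\{x:v^Tx>t\}).
$$

**Lemma 1.** *For each $v$, the inequalities*

$$
G(v,t)\ge-\epsilon\ \text{ if } M(v,t)\ge\delta,\qquad G(v,t)\le\epsilon\ \text{ if } M(v,t)\le1-\delta \tag{1}
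$$

*hold with $\epsilon=\Delta(v)$. Conversely, if they hold for some $\epsilon\ge0$, then $\Delta(v)\le2\epsilon/\delta$.*

*Proof.* A halfspace normal to $v$ with mass at least $\delta$ is a limit in measure of admissible slabs, so its $\nu$-measure is at least $-\Delta(v)$. Since $\nu(\mathbb R^d)=0$, this gives (1). Conversely, an admissible slab has $M(v,a)\ge\delta$ and $M(v,b)\le1-\delta$, so its $\nu$-measure is $G(v,a)-G(v,b)\ge-2\epsilon$. ∎

Let $J_v$ be the open interval $\{t:\delta<M(v,t)<1-\delta\}$. For a perfect set and almost every $v$, the function $G(v,\cdot)$ is nonnegative to the left of $J_v$, zero on $J_v$, and nonpositive to its right. The *deep region*

$$
D=\{x: v^Tx\in J_v\text{ for all }v\}
$$

is the open set of points with Tukey depth above $\delta$. For standard Gaussian features, it is the ball of radius $\Phi^{-1}(1-\delta)$.

### 2.1 A sign determined by the dimension

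**Theorem 1.** *Let $\widehat C$ be perfect. For Lebesgue-almost every $x\in D$,*

$$
f(x)p(x)=\cos\Big(\frac{\pi d}{2}\Big)\,\frac{d!\,|\mathbb S^{d-1}|}{(2\pi)^d}\int\!\!\int\frac{|G(v,t)|}{|t-v^Tx|^{d+1}}\,dt\,d\sigma(v). \tag{2}
$$

*Consequently, either $\widehat C$ is conditionally valid or, almost surely on $\{X\in D\}$,*

$$
P(Y\in\widehat C(X)\mid X)\ \begin{cases}=1-\alpha&\text{if } d \text{ is odd},\\ >1-\alpha&\text{if } d\equiv0 \pmod 4,\\ <1-\alpha&\text{if } d\equiv2\pmod 4.\end{cases}
$$

*Proof.* Take a nonnegative $\varphi\in C_c^\infty(D)$, with Fourier transform $\widehat\varphi(\xi)=\int\varphi(x)e^{-i\xi^Tx}dx$, and put

$$
\psi_v(t)=\frac1{2\pi}\int_{\mathbb R}|s|^{d-1}\widehat\varphi(sv)e^{ist}\,ds.
$$

Fourier inversion in polar coordinates gives $\varphi(x)=\kappa_d\int\psi_v(v^Tx)\,d\sigma(v)$, where $\kappa_d=\pi|\mathbb S^{d-1}|/(2\pi)^d$.

The inverse Fourier transform of $|s|^{d-1}e^{-\epsilon|s|}$ is $u\mapsto\pi^{-1}(d-1)!\,\mathrm{Re}\,(\epsilon-iu)^{-d}$. The projection of the support of $\varphi$ onto $v$ is a compact subset of $J_v$. Letting $\epsilon\downarrow0$ away from this projection and differentiating, we obtain

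$$
\psi_v'(t)=-\cos\Big(\frac{\pi d}2\Big)\frac{d!}{\pi}\int\frac{\varphi(x)}{(t-v^Tx)^{d+1}}\,dx\qquad\text{for } t\notin J_v. \tag{3}
$$

The same calculation shows that $\psi_v$ vanishes at infinity and that $\sup_v\|\psi_v'\|_1<\infty$. Thus $\psi_v(v^Tx)=\int\psi_v'(t)1\{v^Tx>t\}dt$, and Fubini's theorem gives

$$
\mathbb E[\varphi(X)f(X)]=\kappa_d\int\!\!\int\psi_v'(t)G(v,t)\,dt\,d\sigma(v). \tag{4}
$$

Only $t\notin J_v$ contribute. For odd $d$, the expression (3) is zero. For even $d$, the sign pattern of $G$ gives

$$
-\frac{G(v,t)}{(t-v^Tx)^{d+1}}=\frac{|G(v,t)|}{|t-v^Tx|^{d+1}}\qquad\text{for }x\in D,\ t\notin J_v.
$$

As $\varphi$ is arbitrary, (2) follows. If the integral in (2) vanishes at any $x$, then $G\equiv0$, and $\nu=0$ by the Cramér–Wold theorem. ∎

In the plane, where the simulations of [6] take place, a perfect set that is not conditionally valid must undercover throughout the deep region. In any even dimension, if $p$ vanishes on a subset of $D$ of positive volume, then perfection implies conditional validity everywhere.

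### 2.2 Outside the deep region

Perfect sets that are not conditionally valid exist in every dimension, and the region $D$ cannot in general be enlarged. We prove the following in Appendix A.2.

**Proposition 1.** *Let $p$ be smooth, positive and spherically symmetric. For every $\alpha,\eta\in(0,1)$ and every measurable $A$ disjoint from $D$, there is a perfect set with marginal coverage $1-\alpha$ such that*

$$
P\Big(X\in A\ \text{ and }\ P(Y\in\widehat C(X)\mid X)\le\eta\Big)\ge\alpha P(X\in A)-\eta .
$$

For Gaussian features, $P(X\in D)\to0$ as $d\to\infty$. A perfect set can then concentrate nearly all of its miscoverage on inputs where it nearly always fails.

## 3 The high-dimensional setting

The examples behind Proposition 1 alternate between overcoverage and undercoverage on thin shells. We now show that such oscillation is unavoidable, and that more of it is needed as $d$ grows.

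### 3.1 Coverage along lines

**Theorem 2.** *Let $\widehat C$ be perfect and let $x_0\in D$. For almost every direction $\theta$,*

$$
\int_{\mathbb R}\operatorname{sign}(\rho)^d\rho^{\,l}\,(fp)(x_0+\rho\theta)\,d\rho=0,\qquad l=0,1,\dots,d-1. \tag{5}
$$

*Proof.* Translate so that $x_0=0$. Since $D$ is open, there is an $r>0$ such that

$$
G(v,t)=0\quad\text{for all }v\text{ and all }|t|\le r. \tag{6}
$$

For $a\in\mathbb R^d$, let $V\sim N(a,I)$ be independent of $X$. Computing $\mathbb E[f(X)1\{V^TX>t\}]$ in two orders gives

$$
\mathbb E\big[f(X)\,\Phi(a^T\Theta-t/R)\big]=\mathbb E\,G\big(V/\|V\|,\ t/\|V\|\big).
$$

By (6), the right side has magnitude at most $P(\|V\|<|t|/r)=O(|t|^d)$. Since $p$ is bounded, $\mathbb ER^{-(d-1)}<\infty$, so the left side has $d-1$ continuous derivatives in $t$. These must vanish at zero:

$$
\mathbb E\big[f(X)R^{-j}\Phi^{(j)}(a^T\Theta)\big]=0\qquad\text{for }0\le j\le d-1\text{ and all }a.
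$$

Now differentiate in $a$ at zero. As $\Phi^{(n)}(0)\ne0$ for odd $n$, we find $\mathbb E[f(X)R^{-j}\Theta^\gamma]=0$ for every monomial $\Theta^\gamma$ with $j+|\gamma|$ odd. Polynomials determine finite signed measures on the sphere. Hence, for $0\le j\le d-1$ and bounded measurable $\psi$,

$$
\mathbb E\big[f(X)R^{-j}\psi(\Theta)\big]=0\qquad\text{whenever }\psi(-\theta)=(-1)^{j+1}\psi(\theta). \tag{7}
$$

In polar coordinates, (7) says that $m_j(\theta)=\int_0^\infty\rho^{d-1-j}(fp)(\rho\theta)\,d\rho$ satisfies $m_j(\theta)+(-1)^{j+1}m_j(-\theta)=0$ almost everywhere. This is (5) with $l=d-1-j$. ∎

We say that a function on $\mathbb R$ changes sign at most $s$ times if its product with some nonzero polynomial of degree at most $s$ is nonnegative almost everywhere.

**Corollary 1.** *Let $\widehat C$ be perfect and let $x_0\in D$. On almost every line through $x_0$, the function $fp$ either vanishes almost everywhere or changes sign at least $d-1$ times. In particular, $\widehat C$ is conditionally valid if the undercovered region $\{f<0\}$ is any of the following:*

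- *a union of fewer than $(d-1)/2$ convex sets;*
- *the complement of such a union;*
- *a set $\{Q<0\}$, where $Q$ is a polynomial of degree at most $d-2$.*

*Proof.* Suppose that $Q(\rho)(fp)(x_0+\rho\theta)\ge0$ for a nonzero univariate $Q$ of degree at most $d-2$. Apply (5) to $Q$ if $d$ is even, and to $\rho Q$ if $d$ is odd. The integrand is nonnegative with integral zero, so $fp$ vanishes on the line. Each listed region allows at most $d-2$ sign changes on any line. ∎

The count is sharp to within two for large odd $d$, as Appendix A.3 gives perfect sets with $d+1$ sign changes.

### 3.2 Coverage in convex subgroups

We now drop all assumptions on the shape of $f$. Define

$$
\mathrm{err}(\widehat C)=\sup_{A\text{ convex}}|\nu(A)|=\sup_{A\text{ convex}}P(X\in A)\,\big|P(Y\in\widehat C(X)\mid X\in A)-(1-\alpha)\big|.
$$

Convex subgroups include metric balls, leaves of decision trees, $k$-means clusters, and the predicted classes of a linear output layer. The next two theorems, proved in Appendices A.3 and A.4, control them all at once.

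**Theorem 3.** *If $X$ is a nondegenerate Gaussian vector, then every perfect set satisfies*

$$
\mathrm{err}(\widehat C)\le C/\sqrt d .
$$

*For every $\alpha$ and every $d\ge d_0(\delta)$, some perfect set has $\mathrm{err}(\widehat C)\ge c\bar\alpha/\sqrt d$.*

**Theorem 4.** *If $p$ is log-concave and $\delta<1/e$, then every perfect set satisfies*

$$
\mathrm{err}(\widehat C)\le C/\log d .
$$

*For every $\alpha$ and every odd $d\ge d_0(\delta)$, there are a log-concave $p$ and a perfect set with $\mathrm{err}(\widehat C)\ge c\bar\alpha/\log d$.*

Euclidean balls witness both lower bounds. The upper bounds do not depend on $\delta$, because their proofs use only $|f|\le1$ and condition (6) at the mean of $X$.

They therefore also give a local Cramér–Wold theorem. Suppose that two distributions have a log-concave average, and that they agree on every halfspace whose boundary meets some fixed neighborhood of that average's mean. However small the neighborhood is, the distributions agree on every convex set to within $C/\log d$.

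## 4 Nearly perfect scores

Averaging the empirical statistic of [6] over random directions estimates $\bar\Delta$, but cannot show that it is exactly zero. We therefore record what survives a positive deficit. The guarantee of Theorem 1 degrades linearly, once we express it as coverage under a smooth reweighting of the features.

**Proposition 2.** *Let $d\not\equiv2\pmod4$, and let $\varphi\in C_c^\infty(D)$ be nonnegative. There is a constant $C_\varphi$, depending only on $\varphi$, such that every confidence set satisfies*

$$
\mathbb E\big[\varphi(X)1\{Y\in\widehat C(X)\}\big]\ge(1-\alpha)\,\mathbb E\varphi(X)-C_\varphi\bar\Delta .
$$

*Proof.* Identities (3) and (4) do not use perfection. On $J_v$ we have $|G|\le\Delta(v)$. To its right, $\psi_v'\le0$ and $G\le\Delta(v)$. To its left, $\psi_v'\ge0$ and $G\ge-\Delta(v)$. Thus $\psi_v'G\ge-|\psi_v'|\Delta(v)$ everywhere, and we may take $C_\varphi=\kappa_d\sup_v\|\psi_v'\|_1$. ∎

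For $d\equiv2\pmod4$, Theorem 1 and Proposition 1 show that no such constant exists in general. The subgroup guarantees are also stable, although in high dimension they require a very small deficit.

**Proposition 3.** *(a) Fix $p$ and $\delta$ as in Theorem 3 or 4. If a sequence of confidence sets has $\bar\Delta_n\to0$, then $\limsup_n\mathrm{err}(\widehat C_n)$ obeys the upper bound of that theorem.*

*(b) Let $X$ be Gaussian, $d\ge d_0(\delta)$, and $1\le k\le(d-3)/2$ an integer. Some confidence set has $\sup_v\Delta(v)\le d^{-k/2}$ and $\mathrm{err}(\widehat C)\ge c_\delta\bar\alpha/\sqrt k$, where $c_\delta>0$ depends only on $\delta$.*

*Proof.* For (a), center $X$ and choose convex sets $A_n$ attaining $\mathrm{err}(\widehat C_n)$ to within $1/n$. Every subsequence has a further subsequence along which $f_n\to f$ weak-$*$ in $L^\infty$. By Blaschke's selection theorem, we may also assume that $1_{A_n}\to1_A$ in $L^1(P_X)$ for a convex $A$. Then $\nu_n(A_n)\to\nu(A)$ and $G_n\to G$ pointwise.

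As $0\in D$ (see Appendix A.4), Lemma 1 gives $\int|G_n(v,t)|d\sigma(v)\le\bar\Delta_n$ for $t$ in a fixed neighborhood of zero. The limit therefore satisfies (6), and the upper bound applies to $\nu(A)$. We prove (b) in Appendix A.3. ∎

## 5 Conclusions

The mass threshold in worst-slab coverage leaves room for severe pointwise failures, but it forces them to oscillate, and increasingly so in high dimension. For log-concave features, a perfect score thus certifies every convex subgroup up to a vanishing error.

These results concern what the score identifies, and they do not imply high finite-sample power. Proposition 3(b) shows that a polynomially small deficit is compatible with a constant error. We have not determined the sharp dependence of $\mathrm{err}(\widehat C)$ on a positive deficit, and our lower bound in Theorem 4 covers only odd dimensions.

## A Technical proofs

Invertible affine maps preserve both perfection and $\mathrm{err}$, so we normalize $X$ freely. For the upper bounds we may assume that $d$ is large, since $\mathrm{err}\le1$.

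### A.1 Radial examples

Let $X$ be spherically symmetric with positive density. Let $q$ be the density of $W=R^{-2}$, and define $r$ by $P(X_1>r)=\delta$, so that $D=\{\|x\|<r\}$. Set $m=(d-1)/2$, and write

$$
I^sh(u)=\frac1{\Gamma(s)}\int_0^u(u-w)^{s-1}h(w)\,dw
$$

for the fractional integral, which satisfies $I^sI^{s'}=I^{s+s'}$.

**Lemma 2.** *Let $h$ be locally Lipschitz on $(0,\infty)$ and zero near $0$. Suppose that $\sqrt w\,h(w)\to0$ at infinity and that $-\alpha q\le(\sqrt w\,h)'\le(1-\alpha)q$. Define $f(x)=-(\sqrt w\,h)'/q$ at $w=\|x\|^{-2}$. Then $f$ has mean zero and values in $[-(1-\alpha),\alpha]$, and*

$$
\nu(\{\|x\|\le w^{-1/2}\})=\sqrt w\,h(w). \tag{8}
$$

*For a constant $0<b_d\le\sqrt d$ and all $t\ne0$,*

$$
G(v,t)=-\frac{b_dt}2\int_0^{t^{-2}} h(w)(1-t^2w)^{m-1}dw=-\frac{b_d\Gamma(m)}2\,t|t|^{d-3}(I^mh)(t^{-2}). \tag{9}
$$

*If $I^mh$ is nonnegative and vanishes on $[r^{-2},\infty)$, the corresponding confidence set is perfect.*

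*Proof.* The image of $\nu$ under $x\mapsto\|x\|^{-2}$ has density $-(\sqrt w\,h)'$, which gives the zero mean and (8). By symmetry,

$$
G(v,t)=-\int(\sqrt w\,h)'\,P(\Theta_1>t\sqrt w)\,dw.
$$

The density of $\Theta_1$ is $b_d(1-u^2)^{m-1}$ on $(-1,1)$, so integration by parts gives (9). Under the final hypothesis, $tG(v,t)\le0$ for all $t$, and $G(v,t)=0$ for $|t|\le r$. Thus (1) holds with $\epsilon=0$. ∎

### A.2 Proof of Proposition 1

Choose $\chi\in C_c^\infty((0,r^{-2}))$ with $0\le\chi\le1$ and $P(X\notin D,\ \chi(W)<1)\le\eta/3$. Choose a mean-zero trigonometric polynomial $g(u)=\sum_n g_ne^{inu}$ with values in $(-(1-\alpha),\alpha)$, such that $g<-(1-\alpha)+\eta/2$ on at least a fraction $\alpha-\eta/3$ of each period. A Fejér mean of a mean-zero step function with values $-(1-\alpha)$ and $\alpha$ will do.

Let $\Psi$ have Fourier coefficients $-g_n/(in)^{m+1}$ for $n\ne0$, using the principal branch, and a constant term large enough that $\Psi\ge0$. For $\omega>0$, put

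$$
a(w)=\chi(w)q(w)/\sqrt w,\qquad B(w)=\omega^{-m-1}a(w)\Psi(\omega w),\qquad h=\partial^mB.
$$

Here $\partial^s$ is the Riemann–Liouville derivative, which acts on $C_c^\infty((0,\infty))$ as the Fourier multiplier $(i\xi)^s$. Thus $I^mh=B\ge0$, and $h$ vanishes to the left of the support of $\chi$.

Dominated convergence gives, uniformly in $w$ as $\omega\to\infty$,

$$
\omega^{-s}\partial^s\big[a(w)e^{in\omega w}\big]=\frac{e^{in\omega w}}{2\pi}\int\Big(in+\frac{i\xi}\omega\Big)^s\,\widehat a(\xi)e^{i\xi w}d\xi=(in)^sa(w)e^{in\omega w}+o(1).
$$

Taking $s=m$ and $s=m+1$ shows that $h\to0$ and $h'(w)+a(w)g(\omega w)\to0$ uniformly.

For $w\ge2r^{-2}$, we have $h(w)=\Gamma(-m)^{-1}\int B(u)(w-u)^{-m-1}du$, which is zero if $m$ is an integer. Hence $\sqrt w\,h\to0$ at infinity. On the same range, $|(\sqrt w\,h)'|=O(\omega^{-m-1}w^{-m-3/2})$, while $q$ is at least a positive multiple of $w^{-d/2-1}=w^{-m-3/2}$.

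It follows that $f-\chi(w)g(\omega w)\to0$ uniformly. Lemma 2 therefore yields a perfect set for large $\omega$, with conditional coverage at most $\eta$ wherever $\chi(w)=1$ and $g(\omega w)<-(1-\alpha)+\eta/2$. By the Riemann–Lebesgue lemma, $\omega W$ equidistributes modulo $2\pi$ on the event $\{X\in A,\chi(W)=1\}$. The probability in the proposition thus has lower limit at least $\alpha P(X\in A)-2\eta/3$. ∎

### A.3 Proofs of Theorem 3 and Proposition 3(b)

Take $X\sim N(0,I/d)$. Then $r=z/\sqrt d$, where $z=\Phi^{-1}(1-\delta)$.

**The upper bound.** Let $L=\operatorname{sign}(X_1)\Theta$ and $U=\operatorname{sign}(X_1)/R$. These are independent, and $X=L/U$. By (7), for almost every value of $L$,

$$
\mathbb E[f(X)\operatorname{sign}(U)Q(U)\mid L]=0\qquad\text{for all polynomials }Q\text{ of degree at most }d-1.
$$

A convex set $A$ meets each ray in an interval. Given $L$, we may therefore write $1\{X\in A\}=\operatorname{sign}(U)(1\{U\in I_+\}-1\{U\in I_-\})$ for intervals $I_+\subset(0,\infty)$ and $I_-\subset(-\infty,0)$. With $n=2\lfloor d/4\rfloor$, this gives

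$$
|\nu(A)|\le4\sup_u\ \inf_{\deg Q\le n}\mathbb E\big|1\{U>u\}-Q(U)\big|. \tag{10}
$$

Convolve the even function $\phi\mapsto1\{6\cos\phi>u\}$ with Jackson's kernel [15]. This kernel is an even, nonnegative trigonometric polynomial of degree at most $n$, with unit mass and first absolute moment at most $C/n$. The result is $Q(6\cos\phi)$ for a polynomial $Q$ of degree at most $n$, where

$$
0\le Q\le1\text{ on }[-6,6],\qquad\int_{-6}^6|1\{y>u\}-Q(y)|\,dy\le C/n.
$$

Chebyshev's growth bound gives $|Q(y)|\le(|y|/3)^n$ for $|y|>6$. The density of $U$ is at most $C\sqrt d$, and $\mathbb E|U|^n=\prod_{j=1}^{n/2}d/(d-2j)\le2^{n/2}$. The expectation in (10) is therefore at most $C\sqrt d/n+2(\sqrt2/3)^n\le C/\sqrt d$.

**A family of examples.** Fix an integer $1\le k\le m$ and a number $0<c_0\le1/4$. Let $\tau=c_0/\sqrt{kd}$, $w_j=1+(j-k/2)\tau$, and $\Lambda(u)=(\min\{u,1-u\})_+$. Define

$$
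h(w)=ac_0\sum_{j=0}^k(-1)^j2^{-k}\binom kj\Lambda\Big(\frac{w-w_j}\tau\Big), \tag{11}
$$

where $0<a\le1$ is chosen below. This is a $k$-fold difference of a nonnegative function. Hence $B=I^kh$ is that function convolved with $k$ copies of $1_{[0,\tau]}$. In particular, $B\ge0$, its support lies in $[1/2,3/2]$, and $\int B\le\tau^k$.

On $[1/2,3/2]$, Stirling's formula gives $q(w)\ge c\sqrt d\,e^{-d(w-1)^2}$. We also have $2^{-k}\binom kj\le Ck^{-1/2}e^{-(j-k/2)^2/k}$. On the support of the $j$th term in (11), it follows that

$$
|(\sqrt w\,h)'|\le Ca\sqrt d\,e^{-(j-k/2)^2/k},\qquad q\ge c\sqrt d\,e^{-(j-k/2)^2/k}.
$$

Taking $a=c\bar\alpha$ ensures $|f|\le\bar\alpha$. Applying (8) at the peak of the central term gives

$$
\mathrm{err}(\widehat C)\ge c\,c_0\bar\alpha/\sqrt k. \tag{12}
$$

**The lower bound in odd dimension.** Take $k=m$ and $c_0=1/4$. Then $I^mh=B$, so the set is perfect once $d\ge2z^2$, and (12) is the required bound. Moreover, $(\sqrt w\,h)'$ has the sign of $h'$, which changes $k+1$ times. Thus $f$ changes sign $d+1$ times on each line through the origin.

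**The lower bound in even dimension.** We use the method of descent. Let $\tilde f$ be the preceding example in dimension $d+1$, built from $h$ and $\tau$, with features $\tilde X=(X,N)\sim N(0,I/(d+1))$. Put $f(X)=\mathbb E[\tilde f(\tilde X)\mid X]$. Slabs in $\mathbb R^d$ lift to slabs of the same mass and coverage, and $\tilde f$ has zero deficit in every direction, so $f$ is perfect.

Let $\tilde W=\|\tilde X\|^{-2}$ and $\omega=\pi/\tau$, so that $\omega/d\to\kappa=4\pi/\sqrt2$. The function $h$ has the sign of $\sin(\omega(w-w_0))$. Integration by parts therefore gives

$$
\big|\mathbb E[\tilde fe^{i\omega\tilde W}]\big|\ge\omega\int\sqrt w\,h(w)\sin(\omega(w-w_0))\,dw\ge c\bar\alpha .
$$

Now $W=\tilde W(1+Z/d)$, where $Z=dN^2/\|X\|^2$ is independent of $\tilde W$. As $d\to\infty$, $Z$ converges in law to $\chi_1^2$, and $\tilde W\to1$ in probability. Since $\tilde f$ is a function of $\tilde W$,

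$$
\mathbb E[fe^{i\omega W}]=(1-2i\kappa)^{-1/2}\,\mathbb E[\tilde fe^{i\omega\tilde W}]+\bar\alpha\cdot o(1).
$$

The left side thus has modulus at least $c\bar\alpha$ for large $d$. By Chebyshev's inequality, this remains true, with a smaller $c$, after restricting to $W\in J=[1-C/\sqrt d,\,1+C/\sqrt d]$ for a large enough $C$. Integrating by parts on $J$,

$$
c\bar\alpha\le(2+\omega|J|)\sup_w\big|\nu(\{\|x\|\le w^{-1/2}\})\big|\le C\sqrt d\ \mathrm{err}(\widehat C).
$$

This completes the proof of Theorem 3. ∎

**Proof of Proposition 3(b).** Use (11) with $k\le m-1$ and $d\ge2z^2$. Since $I^mh=I^{m-k}B\ge0$, equation (9) gives $tG(v,t)\le0$ for all $t$. For $|t|\le r$, integrating by parts $k$ times in (9) gives

$$
|G(v,t)|\le\frac{b_dr}2(mr^2)^k\int B\le\frac z2(c_0z^2)^kd^{-k/2}.
$$

Choose $c_0\le1/4$ with $c_0z^2\le\min\{1,\delta/z\}$. Lemma 1 gives $\Delta(v)\le d^{-k/2}$, and (12) gives the error bound. ∎

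### A.4 Proof of Theorem 4

We begin with a one-dimensional fact.

**Lemma 3.** *Let $Z$ have a log-concave density, mean zero and variance one. Let $|g|\le1$ and $k\ge2$, and suppose that $|\mathbb E[g(Z)Z^j]|\le e^{-k}$ for $0\le j\le k$. Then $|\mathbb E[g(Z)1\{Z\in I\}]|\le C/\log k$ for every interval $I$.*

*Proof.* The density of $Z$ is at most $1$, and $P(|Z|>t)\le e^{1-t}$ [16, Section 5]. Hence $F(\zeta)=\mathbb E[g(Z)e^{i\zeta Z}]$ is analytic and bounded by $C$ on $|\mathrm{Im}\,\zeta|\le1/2$. Its $j$th Taylor coefficient at zero has modulus at most $e^{-k}/j!$ for $j\le k$, and at most $C2^j$ for all $j$. So $|F|\le Ce^{-k}$ on $|\zeta|\le1/8$.

Apply Hadamard's three-circles theorem with radii $1/8$, $1/4$ and $1/2$, moving the center by $1/8$ at each step. This gives $|F|\le C\exp(-k2^{-j})$ on the discs of radius $1/8$ about $\pm j/8$. Therefore $|F|\le Ce^{-\sqrt k}$ on $[-T,T]$, where $T=(\log_2k)/16$.

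At a cost of $P(|Z|>T)\le1/T$, we may assume $I\subset[-T,T]$. Let $N$ be independent of $Z$, with density proportional to $(\sin(u/4)/u)^4$. Its characteristic function is supported in $[-1,1]$, so Fourier inversion gives

$$
\big|\mathbb E[g(Z)1\{Z+N/T\in I\}]\big|\le CT^2e^{-\sqrt k}.
$$

Removing $N/T$ changes the expectation by at most $2\mathbb E|N|/T$. ∎

**The upper bound.** Normalize $X$ to have mean zero and covariance $I/d$. We use three known facts about log-concave distributions.

1. Every halfspace whose boundary contains the mean has mass at least $1/e$ ([11]; see [12, Lemma 2.2]).
2. $\sup p\le e^dp(0)$ [9].
3. For $1\le|s-2|\le cd^{1/6}$, we have $|(\mathbb ER^s)^{1/s}-1|\le C|s-2|d^{-1/3}$ [12, Theorem 1.2].

The first fact gives $0\in D$, so (7) holds. Put $\ell=|\log R|$. The third fact, applied at $s=\pm s_0$ with $s_0=cd^{1/6}$, gives $\mathbb Ee^{s_0\ell}\le C$.

We first turn the two-sided identities (7) into approximate identities on single rays. Let $k=\lfloor d^{1/24}\rfloor$ and $n=100k$. For $0\le j\le k$ and $\epsilon\in\{0,1\}$, write $R^j=R^{-\epsilon}W^{-b}$ with $b=(j+\epsilon)/2$. Let $S$ be the Taylor polynomial of $w^{-b}$ at $1$ of degree $n-1$. Its remainder is at most $2^{b+n}|w-1|^n\max\{1,w^{-b-n}\}$, and $|W-1|\le2\ell e^{2\ell}$. Since $7n\le s_0/2$ for large $d$,

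$$
\mathbb E\big|R^j-R^{-\epsilon}S(R^{-2})\big|\le\mathbb E\big[(8\ell)^ne^{7n\ell}\big]\le C(16n/s_0)^n\le\tfrac12d^{-10k}.
$$

Split $\psi(\Theta)=\operatorname{sign}\mathbb E[f(X)R^j\mid\Theta]$ into its odd and even parts, each bounded by $1$. Use the approximation with $\epsilon=0$ for the odd part and with $\epsilon=1$ for the even part. Every resulting term vanishes by (7), so

$$
\mathbb E\big|\mathbb E[f(X)R^j\mid\Theta]\big|\le d^{-10k},\qquad0\le j\le k.
$$

We also have $\mathbb E|R-1|\le Cd^{-1/6}$. By Markov's inequality, outside a set of directions of probability $Cd^{-1/6}$,

$$
\max_{j\le k}\big|\mathbb E[f(X)R^j\mid\Theta=\theta]\big|\le d^{-9k},\qquad\mu_\theta:=\mathbb E[R\mid\Theta=\theta]\in[1/2,2]. \tag{13}
$$

Fix a direction satisfying (13). The conditional density $p_\theta(\rho)\propto\rho^{d-1}p(\rho\theta)$ of $R$ is log-concave. For $1-1/d\le\lambda\le1$, the second fact gives $p(\lambda x)\ge p(x)^\lambda p(0)^{1-\lambda}\ge p(x)/e$. Thus $p_\theta(\lambda\rho)\ge e^{-2}p_\theta(\rho)$, and integrating over $\lambda$ shows that $p_\theta(\rho)\le e^2d/\rho$.

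By this density bound and Chebyshev's inequality, the conditional standard deviation $s_\theta$ is at least $c/d\ge d^{-2}$. For $Z=(R-\mu_\theta)/s_\theta$ and $j\le k$, (13) now gives

$$
\big|\mathbb E[f(X)Z^j\mid\Theta=\theta]\big|\le(3d^2)^kd^{-9k}\le e^{-k}.
$$

A convex set meets the ray in an interval, so Lemma 3 applies. Averaging over directions gives $\mathrm{err}(\widehat C)\le C/\log k+Cd^{-1/6}\le C/\log d$.

**The lower bound.** Let $d$ be large and odd, and take

$$
p(x)\propto\exp\Big(-(d-1)\|x\|-\frac d4\big|\|x\|-1\big|\Big).
$$

This density is log-concave, since $-\log p$ is a convex increasing function of $\|x\|$. The density of $R$ is proportional to $\exp(-(d-1)(\rho-1-\log\rho)-d|\rho-1|/4)$. That expression is at most $e^{-d|\rho-1|/4}$ everywhere, and at least $e^{-d|\rho-1|}$ for $|\rho-1|\le1/8$. Hence $\mathbb ER^2\le C$, so that $r\le C/\sqrt{\delta d}$, and

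$$
q(w)\ge cd\,e^{-d|w-1|}\qquad\text{for }|w-1|\le1/8. \tag{14}
$$

We replace the equally spaced points in (11) by the zeros of a polynomial of Bernstein–Szegő type. Let $K=m+1$ and $H=\sum_{j=1}^KK/j$, so that $H\le Cd\log d$. On $[-1,1]$, define

$$
E(x)=\prod_{j=1}^K\Big(\frac{Kx}j+i\sqrt{1-x^2}\Big)=|E(x)|e^{i\phi(x)},\qquad Q=\mathrm{Re}\,E.
$$

Then $Q$ is a polynomial of degree at most $K$. The phase $\phi$ decreases from $K\pi$ to $0$, so $Q$ has $K$ simple zeros $x_1,\dots,x_K$ in $(-1,1)$. Direct differentiation gives

$$
|\phi'(x)|=\frac1{\sqrt{1-x^2}}\sum_{j=1}^K\frac{K/j}{1+(K^2/j^2-1)x^2},\qquad\text{so}\qquad\frac H{1+K^2x^2}\le|\phi'(x)|\le\frac H{\sqrt{1-x^2}}.
$$

Set $\lambda_l=H/Q'(x_l)$. Since $|Q'(x_l)|=|E(x_l)\phi'(x_l)|$, we obtain three properties.

- Every factor of $E(x)$ has modulus at least $1$, and those with $j\le K|x|/2$ have modulus at least $2$. Hence $|\lambda_l|\le(1+K^2x_l^2)2^{-\lfloor K|x_l|/2\rfloor}\le Ce^{-K|x_l|/4}$.
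- On $[-3/4,3/4]$ we have $|\phi'|\le2H$, so the zeros there are more than $1/H$ apart.
- On $[-1/K,1/K]$ the phase changes by at least $H/K\ge\pi$, so this interval contains a zero. There $|E|^2\le\prod_j(1+j^{-2})\le4$, and so that zero has $|\lambda_l|\ge1/4$.

Put $w_l=1+x_l/16$ and $\tau=1/(16H)$, and define

$$
h(w)=\pm\,ad\tau\sum_{l=1}^K\lambda_l\Lambda\Big(\frac{w-w_l}\tau\Big).
$$

The $\lambda_l$ are proportional to the weights of the $m$th divided difference at the points $w_l$. Consequently, $u\mapsto\sum_l\lambda_l(u-w_l)_+^{m-1}$ is a multiple of the B-spline with these knots, which is nonnegative and vanishes outside their range [8]. The function $I^mh$ is a multiple of this spline convolved with $\Lambda(\cdot/\tau)$. For the appropriate choice of sign, it is therefore nonnegative and supported in $[7/8,9/8]$. For $d\ge d_0(\delta)$, this interval lies below $r^{-2}$.

At $w=1+x/16$, only zeros with $0\le x-x_l\le1/H$ contribute to $h$. There is at most one such zero if $|x|\le1/2$, and there are at most $K$ otherwise. The bound on $\lambda_l$ then gives

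$$
|(\sqrt w\,h)'|\le Cad\,e^{-K|x|/8}\le Cad\,e^{-d|w-1|}.
$$

By (14), Lemma 2 applies with $a=c\bar\alpha$ and yields a perfect set. Finally, apply (8) at the peak of the term belonging to the zero in $[-1/K,1/K]$:

$$
\mathrm{err}(\widehat C)\ge c\,ad\tau\ge c\bar\alpha/\log d.\qquad∎
$$
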